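# A short regret proof for stochastic bandits with arm-dependent delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Manegueu, Vernade, Carpentier and Valko (2020) bounds the regret of the algorithm `PatientBandits` under arm-dependent, partially observed delays with tail exponent $\alpha$. We give a simpler proof. It applies Hoeffding's inequality for independent variables to one tail of one arm, and uses no concentration for the other arms. The problem-dependent and problem-independent bounds then follow from a single inequality. We recover the stated constants, except in the problem-dependent bound for $\alpha\in(0.4568\ldots,1/2)$. There we show that the stated bound is false, and we prove it with the best possible correction of its delay term, a factor below $1.2$.

## 1 Introduction

An advertiser learns of a purchase some time after showing the ad, and never hears from a customer who does not buy. Silence may therefore mean a zero reward or a reward that is still on its way. Manegueu et al. (2020) studied this situation when each arm has its own, possibly *heavy-tailed*, delay distribution. Their main result is a regret guarantee for `PatientBandits`, in a problem-dependent form (their Theorem 2) and a problem-independent form (their Theorem 3).

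Their proof first shows that every arm is estimated accurately at every round. Delays make this step awkward, because the amount of missing reward depends on the random times at which an arm was pulled. We show that most of the step is unnecessary. A delay can only *lower* an estimate, so only the best arm needs protection from it. For the other arms, it is enough that the reward seen never exceeds the reward earned.

**Contributions.** We analyze the original algorithm with its original tuning.

- We bound the estimate of the best arm from below by an average of *independent* variables that does not involve the times of the pulls.
- We compare indices at the *last pull* of each arm and take expectations. This gives one inequality for the expected number of pulls, from which both regret bounds follow.
- We show that the resulting coefficient of the delay term is *optimal* for this algorithm when $\alpha<1/2$. This corrects the original constant on a short interval of exponents.

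Appendices A and B contain the whole proof of the upper bounds. We do not revisit the minimax lower bounds or the adaptation results of the original paper.

## 2 Bandits with delayed feedback

There are $K$ arms and $T>K$ rounds. Arm $i$ has a reward distribution on $[0,1]$ with mean $\mu_i$, and a delay distribution on $\{0,1,2,\dots\}$ with distribution function $\tau_i$. At round $t$ the learner pulls an arm $I_t$. A fresh reward $C_t$ and a fresh delay $D_t$ are then drawn independently from the distributions of that arm. When choosing $I_t$, the learner sees
$$X_{s,t-s}\triangleq C_s\mathbf 1\{D_s\le t-s\},\qquad s<t.$$

**Assumption 1** (polynomial tails). For some $\alpha>0$, every arm $i$ and every integer $m\ge1$ satisfy $1-\tau_i(m)\le m^{-\alpha}$.

Fix an optimal arm $i^\star$ with mean $\mu^\star$, and let $\Delta_i\triangleq\mu^\star-\mu_i$. Let $T_i(t)$ count the pulls of arm $i$ in the first $t$ rounds. The expected regret is
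$$\overline R_T=\sum_{i=1}^K\Delta_ix_i,\qquad\text{where } x_i\triangleq\mathbb E[T_i(T)].$$
We write $\wedge$ and $\vee$ for minimum and maximum, and set
$$a\triangleq\alpha\wedge\tfrac12,\qquad L\triangleq\log(2KT^3),\qquad \ell\triangleq\log(2T).$$
Since $K<T$, we have $L\le4\ell-3\log2\le 4\ell-2$.

## 3 Related work

**Bandits without delays.** The standard analyses of UCB bound the upper tail of each suboptimal arm as well as the lower tail of the best one (Auer et al., 2002; Lattimore and Szepesvári, 2020, Chapter 7). Our last-pull step follows instead the regret-balancing argument of Abbasi-Yadkori et al. (2020, Theorem 2.1). For a different algorithm, they bound each base learner's realized regret at its last play, using a guarantee on the best learner only, and obtain worst-case bounds. We take expectations arm by arm, which also gives logarithmic bounds.

Combining Wald's identity with a confidence bound is not new either; see Auer and Chiang (2016, Appendix D). Han et al. (2024) describe the pull counts of UCB by deterministic equations, and our Appendix C is a noiseless calculation of that kind.

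**Bandits in which zero rewards are reported.** Joulani et al. (2013), Lancewicki et al. (2021) and Han (2026) study models in which the learner knows how many rewards are pending. Their algorithms use this information, which is unavailable here. The last two papers compare delays with a deterministic cutoff for each arm. We use a related device, with a cutoff that depends on the rank of the pull.

**Bandits with partially observed delays.** Vernade et al. (2017) treat this feedback with a known delay distribution, and Gigli and Stella (2024) develop an approximate Thompson sampling method for it. The algorithm studied below is due to Manegueu et al. (2020). So are the observation that the bias is worst when all pulls are recent, and the sum that bounds this bias. We apply their observation to the *sample path* rather than to the bias. We know of no proof of their theorem other than the original one.

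## 4 The `PatientBandits` algorithm

The algorithm pulls each arm once. At each round $t>K$ it pulls an arm maximizing
$$UCB_i(t)\triangleq\hat\mu_i(t)+b(n),\qquad n=T_i(t-1),$$
with ties broken arbitrarily, where
$$\hat\mu_i(t)\triangleq\frac1n\sum_{s<t}X_{s,t-s}\mathbf 1\{I_s=i\},\qquad b(n)\triangleq\sqrt{\frac{2L}{n}}+2n^{-a}.$$
The appendix of the original paper computes the index one round earlier, from $X_{s,t-1-s}$. Our proofs hold verbatim under either convention.

**A one-sided confidence bound.** The following theorem is our only use of concentration.

**Theorem 1.** *Let Assumption 1 hold, and consider any sampling rule that begins by pulling each arm once. Fix an arm $i$ and $\delta\in(0,1)$, and put $\varepsilon_n\triangleq\sqrt{2\log(2/\delta)/n}$. With probability at least $1-T(\delta/2)^4$, for all $K<t\le T$,*
$$\hat\mu_i(t)\ge\mu_i-\varepsilon_n-2n^{-a},\qquad n=T_i(t-1).\tag{1}$$

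The proof is in Appendix A. Its idea is that the $j$-th of $n$ pulls has waited at least $n-j$ rounds, whatever the learner has done.

**Remark 1.** The same proof gives $\hat\mu_i(t)\le\mu_i+\varepsilon_n$ with the same probability, although we never need it. The two-sided bound in Theorem 1 of Manegueu et al. (2020) therefore holds for all arms and rounds with failure probability at most $KT\delta^4/8$, where their proof gives $KT^2\delta$. For a single arm the failure probability is at most $\delta$ whenever $\delta\le2T^{-1/3}$. This includes the value $\delta=1/(KT^3)$ used by the algorithm.

## 5 Analysis of `PatientBandits`

Define the increasing concave function
$$g(x)\triangleq x\,b(x)=\sqrt{2Lx}+2x^{1-a}.$$
In Appendix B we show that every arm satisfies
$$\Delta_ix_i\le g(x_i)+2.\tag{2}$$
Solving (2) for $x_i$ gives the problem-dependent bound.

**Theorem 2.** *Let $T>K\ge1$ and let Assumption 1 hold. Then `PatientBandits` with parameters $(\alpha,T,K)$ satisfies*
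$$\overline R_T\le\sum_{i:\Delta_i>0}\left[\frac{64\log(2T)}{\Delta_i}\vee\kappa\Big(\frac8{\Delta_i}\Big)^{\frac{1-\alpha}{\alpha}\vee1}\right],\qquad \kappa\triangleq\frac{8}{(4-\sqrt2)^{1/a}}<1.2.\tag{3}$$

Theorem 2 of Manegueu et al. (2020) states (3) with $1$ in place of $\kappa$ and with an extra term $2K$. Let $\alpha_0\triangleq\log_8(4-\sqrt2)=0.4568\ldots$

- If $\alpha\le\alpha_0$, then $\kappa\le1$, so (3) implies their statement.
- If $\alpha\ge1/2$, the first term attains each maximum, so (3) again implies their statement.
- If $\alpha_0<\alpha<1/2$, their statement is false, by Theorem 4 below.

Summing (2) over the arms gives the problem-independent bound.

**Theorem 3.** *Under the conditions of Theorem 2,*
$$\overline R_T\le\sqrt{2KT\log(2KT^3)}+2K^aT^{1-a}+2K.\tag{4}$$

This implies Theorem 3 of Manegueu et al. (2020) for every $\alpha$. With $u\triangleq K\ell/T$, their bound reads $2\cdot64^{1-a}\,Tu^a+2K$, and $2\cdot64^{1-a}\ge16$. If $u\ge1$, it follows from $\overline R_T\le T$. If $u<1$, the right side of (4) is at most $(\sqrt8+2)Tu^a+2K$.

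Finally, the coefficient $\kappa$ cannot be lowered.

**Theorem 4.** *Let $0<\alpha<1/2$ and $0<\kappa'<\kappa$. For every large enough $T$, there is an instance with $K<T$ arms, deterministic rewards and zero delays on which `PatientBandits` with parameters $(\alpha,T,K)$ has*
$$\overline R_T>\sum_{i:\Delta_i>0}\left[\frac{64\log(2T)}{\Delta_i}\vee\kappa'\Big(\frac8{\Delta_i}\Big)^{\frac{1-\alpha}{\alpha}}\right]+2K.$$

The proof is in Appendix C and plays no part in the upper bounds. For $\alpha_0<\alpha<1/2$ we may take $\kappa'=1$, which contradicts the original statement. The discrepancy comes from an arithmetic slip that does not affect the rates. The original proof bounds the number of pulls using $(8/\Delta_i)^{1/a}$ and drops a factor $8$ when multiplying by $\Delta_i$. That argument therefore gives $8$ where (3) has $\kappa$.

## 6 Discussion

**Comparison to the original proof.** Both proofs use optimism and the same sum of tail probabilities. The table lists what changes.

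| | Original proof | This proof |
|---|---|---|
| Estimator | Centered at a random quantity that depends on the pull times | Bounded below without the pull times |
| Concentration | Azuma–Hoeffding, with one martingale per arm and round | Hoeffding for independent variables |
| Union bound | Over arms, rounds, sample sizes and both tails | Over sample sizes |
| Suboptimal arms | Deviation and bias are both controlled | Reward seen is at most reward earned |
| Problem-independent bound | Split the arms at a gap threshold, then tune it | Sum (2) |

**Assumptions that are not needed.** Appendix B invokes Theorem 1 for $i^\star$ alone, and Appendix A uses only the tail of the arm under consideration. Theorems 2 and 3 thus require Assumption 1 for *one optimal arm* only, and the other arms may have arbitrary delays. The proof also allows the reward and the delay of the same pull to be dependent.

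## 7 Conclusion

The regret guarantee of `PatientBandits` rests on two facts. The index of the best arm stays above its mean with high probability, and no arm displays more reward than it has earned. These facts give the original bounds under weaker assumptions, with a corrected constant where one is required.

## A Proof of Theorem 1

We use the inequality of Hoeffding (1963): an average of $n$ independent $[0,1]$-valued variables falls below its mean by more than $\varepsilon$ with probability at most $e^{-2n\varepsilon^2}$. The same bound holds for the upper tail.

**Step 1: removing the pull times.** Draw in advance an i.i.d. sequence of reward–delay pairs $(C_{i,j},D_{i,j})_{j\ge1}$, and give the $j$-th pair to the $j$-th pull of arm $i$. This standard construction leaves the law of the game unchanged (Lattimore and Szepesvári, 2020, Section 4.6).

Suppose that $T_i(t-1)=n$. The $j$-th of these pulls was followed by $n-j$ others, so it has waited at least $n-j$ rounds. Hence, on every sample path,
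$$\hat\mu_i(t)\ge A_n\triangleq\frac1n\sum_{j=1}^nC_{i,j}\mathbf 1\{D_{i,j}\le n-j\}.$$

**Step 2: Hoeffding's inequality.** For each fixed $n$, the terms of $A_n$ are independent and lie in $[0,1]$. Since rewards are at most $1$, Assumption 1 and $a\le1/2$ give
$$n(\mu_i-\mathbb EA_n)\le\sum_{m=0}^{n-1}\big(1-\tau_i(m)\big)\le2+\int_1^nv^{-a}\,dv=2+\frac{n^{1-a}-1}{1-a}\le2n^{1-a}.$$
Therefore
$$\mathbb P\big(A_n<\mu_i-2n^{-a}-\varepsilon_n\big)\le e^{-2n\varepsilon_n^2}=(\delta/2)^4.$$
A union bound over $n\le T$ proves (1). ∎

For Remark 1, apply the upper-tail inequality in the same way to $\frac1n\sum_{j\le n}C_{i,j}$, which is at least $\hat\mu_i(t)$.

## B Proof of Theorems 2 and 3

Let $\xi$ be the event that $UCB_{i^\star}(t)\ge\mu^\star$ for all $K<t\le T$. Theorem 1 with $\delta=1/(KT^3)$ gives $\mathbb P(\xi^c)\le1/T$.

**Step 1: the last pull.** Fix an arm $i$. Let $N\triangleq T_i(T)$, and let $S\triangleq\sum_{t\le T}C_t\mathbf 1\{I_t=i\}$ be the total reward that the arm earns, whether seen or not. If $N\ge2$, its last pull occurs at a round $t>K$, and on $\xi$,
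$$\mu^\star\le UCB_{i^\star}(t)\le UCB_i(t)\le\frac{S+g(N-1)}{N-1}.$$
Thus $\mu^\star N-S\le g(N)+1$ on $\xi$, and this also holds when $N=1$. Outside $\xi$ we have $\mu^\star N-S\le T$.

Each $C_t$ is drawn after $I_t$ is chosen, so $\mathbb ES=\sum_t\mu_i\,\mathbb P(I_t=i)=\mu_ix_i$. Taking expectations and using Jensen's inequality, we obtain (2):
$$\Delta_ix_i=\mathbb E[\mu^\star N-S]\le\mathbb E[g(N)]+1+T\,\mathbb P(\xi^c)\le g(x_i)+2.$$

**Step 2: conclusion.** Since $\sum_ix_i=T$ and $g$ is concave, summing (2) gives $\overline R_T\le Kg(T/K)+2K$. This is Theorem 3.

For Theorem 2, fix an arm with $\Delta_i>0$. If $\Delta_ix_i\le64\ell/\Delta_i$, its contribution is already bounded as required. Otherwise $\Delta_ix_i\ge\Delta_i^2x_i>64\ell$. Using $L\le4\ell-2$ and then $\sqrt{1-y}\le1-y/2$, we get
$$\frac{\sqrt{2Lx_i}+2}{\Delta_ix_i}\le\frac1{\sqrt8}\sqrt{1-\frac1{2\ell}}+\frac1{32\ell}\le\frac1{\sqrt8}.$$
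So (2) yields $(1-1/\sqrt8)\,\Delta_i\le2x_i^{-a}$, which rearranges to $\Delta_ix_i\le\kappa\,(8/\Delta_i)^{1/a-1}$. Since $1/a-1=\frac{1-\alpha}{\alpha}\vee1$, summing over the arms proves (3). ∎

## C Proof of Theorem 4

Here $a=\alpha<1/2$, and all limits are taken as $T\to\infty$.

**Step 1: the instance.** Take $K=\lfloor Te^{-\sqrt\ell}\rfloor$, so that $L/\ell\to4$. Define $\Delta$ and $M$ by
$$M=\frac{64\ell}{\Delta}=\kappa'\Big(\frac8\Delta\Big)^{1/a-1}.$$
Then $\Delta$ is a constant multiple of $\ell^{-a/(1-2a)}$, so $\Delta\to0$ and $M\to\infty$. Let one arm always pay $\Delta$ and the others always pay $0$, with no delays. We must show that $\overline R_T>(K-1)M+2K$.

For fixed $\lambda>0$, substituting the two expressions for $M$ into the two terms of $b$ gives
$$\frac{b(\lambda M/\Delta)}{\Delta}\longrightarrow\frac1{\sqrt{8\lambda}}+\Big(1-\frac1{\sqrt8}\Big)\Big(\frac{\kappa}{\lambda\kappa'}\Big)^a.$$
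This limit exceeds $1$ at $\lambda=1$. By continuity, we can fix $\lambda>1$ for which it still exceeds $1$.

**Step 2: counting the pulls.** Some arm is pulled at least $T/K\ge e^{\sqrt\ell}$ times. Let $t>K$ be the round of its last pull. At that round its index is the largest, and is at most
$$\Delta+b\big(e^{\sqrt\ell}-1\big)=(1+o(1))\Delta,$$
because $b(e^{\sqrt\ell}-1)$ decays faster than any power of $\ell$. For large $T$, every index at round $t$ is therefore smaller than $b(\lambda M/\Delta)$.

A suboptimal arm $i$ has index $b(T_i(t-1))$, and $b$ is decreasing, so $T_i(t-1)>\lambda M/\Delta$. Since $\lambda>1$ and $M\to\infty$, for large $T$ we conclude that
$$\overline R_T>\lambda(K-1)M>(K-1)M+2K.\qquad∎$$
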